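# Supermatrix Rooted Triples with an Outgroup: Concatenated Two-State Likelihood Is Consistent for Clocklike Species Trees on Four Taxa but Not on Five

Claude

*Autonomous unpublished manuscript*

## Abstract

The SuperMatrix Rooted Triple (SMRT) method assembles a species tree from triples estimated on a concatenated alignment. A triple can be rooted by imposing a clock or by adding an outgroup, but the original consistency theorem covers only the first option. The second requires maximum likelihood (ML) on four taxa with unconstrained branch lengths. We prove that, for two-state data generated under the multispecies coalescent on any clocklike four-taxon species tree, concatenated ML under the Cavender–Farris–Neyman (CFN) model recovers the unrooted topology. Population sizes may vary among branches and through time, state frequencies may be unequal, and rates may vary across sites. We prove the same conclusion for ML under a correctly specified time-reversible model with positive rates on any number of states, provided that the population mutation parameter θ is constant and sufficiently small. The bound on θ depends on the model and on the range of divergence times, but not on how short the internal branches are. Outgroup-rooted SMRT is therefore consistent in both settings. For each of these reversible models, including CFN, we also construct clocklike five-taxon species trees on which concatenated ML is positively misleading although it recovers every quartet. The earlier inconsistency proof for clocklike trees required six taxa.

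**Key words:** concatenation, lineage sorting, outgroup, quartet, statistical consistency, supermatrix.

## Introduction

Incomplete lineage sorting causes loci to have different genealogies, so the sites of a concatenated alignment are drawn from a mixture of trees. Fitting one tree to this mixture by maximum likelihood (ML) can give the wrong topology regardless of the amount of data (Kubatko and Degnan 2007; Roch and Steel 2015). DeGiorgio and Degnan (2010) proposed to avoid the problem by concatenating all loci but analyzing only three ingroup taxa at a time. Their SuperMatrix Rooted Triple (SMRT) method then joins the triples with a supertree algorithm.

They described two ways to root each triple: impose a molecular clock, or add a known outgroup. They proved consistency for the first, assuming a clocklike species tree, constant population size, and the Cavender–Farris–Neyman (CFN) model. Zhu and Yang (2021) studied the same three-taxon problem under the Jukes–Cantor (JC) model. However, the main empirical analysis of DeGiorgio and Degnan used the second rooting, and on their yeast data the two versions returned different trees. The outgroup version is a four-taxon analysis, to which the three-taxon argument does not apply. Does SMRT remain consistent when the outgroup is added, and could its blocks be made larger still?

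Existing results leave a gap at exactly this point. Roch and Steel (2015) proved that concatenated ML can be inconsistent on six taxa. Simulations show that it can fail for *rooted* four-taxon trees (Kubatko and Degnan 2007; Mendes and Hahn 2018). Under an infinite-sites model, concatenated parsimony is consistent for unrooted trees on up to five taxa and fails on six (Liu and Edwards 2009; Mendes and Hahn 2018; Rickert et al. 2025). Quartets can also be recovered by methods that account for the mixture (Allman et al. 2019; Wascher and Kubatko 2021), but those results do not describe ordinary ML.

The most probable unrooted four-taxon gene tree always matches the species tree (Allman et al. 2011), but this does not settle the question. ML can select the wrong quartet from a mixture even when all its components have the same topology (Chang 1996; Matsen and Steel 2007; Štefankovič and Vigoda 2007). Under the coalescent without a clock, fully partitioned ML on loci of bounded length is inconsistent on four taxa (Roch et al. 2019).

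Here, we consider clocklike species trees analyzed without imposing the clock. We prove that concatenated CFN likelihood is consistent on four taxa for two-state data, for all divergence times and population sizes (Theorem 3). We extend this to correctly specified reversible models with positive rates when θ is constant and small and divergence times lie in a fixed range (Theorem 4). Both results give consistency of outgroup-rooted SMRT (Corollary 5). We then show that, for each of these reversible models, consistency fails on five taxa (Theorem 6). Thus, for clocklike species trees under the CFN model, five is the smallest number of taxa on which concatenated ML can be inconsistent for the unrooted topology.

## Methods

### SMRT with an Outgroup

Suppose that a species O is known to be sister to all of the $n$ ingroup species. For each set of three ingroup species, we fit the three unrooted topologies on those species and O to the concatenated alignment. We root the best topology at O and delete O. The resulting $\binom n3$ triples are passed to a supertree algorithm that displays all its input trees whenever they are compatible, such as modified mincut (Page 2002). Gene trees need not have O as an outgroup.

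### Likelihood of a Concatenated Alignment

For an unrooted binary topology $\tau$ and a distribution $P$ of site patterns, define

$$\ell_\tau(P)=\sup_Q\sum_x P(x)\log Q(x).$$

The supremum is over the distributions $Q$ that the fitted model assigns to $\tau$, with unconstrained nonnegative branch lengths. If $\hat P$ is the vector of observed pattern frequencies, concatenated ML selects a topology maximizing $\ell_\tau(\hat P)$. We call it *consistent* if the probability that the species tree topology is the unique maximizer tends to 1 as the number of loci grows. Maximizing likelihood is equivalent to minimizing the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$.

## Theory

We use two general assumptions and one of two substitution settings.

1. The species tree is binary and clocklike, with positive branch lengths. One lineage is sampled per species, and gene trees follow the multispecies coalescent. Each pair of lineages in a population merges at rate $2/\theta$. The value of $\theta$ may depend on the population and on time, and is bounded above and below by positive constants.
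2. There are $m$ independent loci, whose lengths satisfy $\sum L_i^2/(\sum L_i)^2\to0$ as $m\to\infty$. Every site has the same marginal pattern distribution $P$.
3. *Two-state setting.* Sites evolve under a stationary two-state Markov chain with arbitrary positive state frequencies. The rate of a site is multiplied by a nonnegative random factor that is independent of the gene tree and is not identically zero. The fitted model is CFN with a single rate.
4. *Reversible setting.* The parameter $\theta$ is constant. All sites evolve under one stationary reversible rate matrix $R$ on $r\ge2$ states, with positive off-diagonal entries and mean rate 1. Likelihood is maximized over branch lengths and over a family $\mathcal R$ of such matrices, which is a smooth embedded submanifold containing $R$.

Assumption 3 holds for DNA recoded as purines and pyrimidines under the JC, Kimura, F81, HKY, and Tamura–Nei models, with or without gamma rates and invariable sites. In Assumption 4, the family $\mathcal R$ can be $\{R\}$, the HKY family, or the full general time-reversible (GTR) family.

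Under Assumption 2, each observed frequency has variance at most $\sum L_i^2/(\sum L_i)^2$, so $\hat P\to P$ in probability, as in lemma 1 of DeGiorgio and Degnan (2010). In both settings all entries of $P$ are positive. On positive distributions, $\ell_\tau$ is finite and convex, hence continuous. Therefore,

$$\ell_\tau(P)>\ell_{\tau'}(P)\quad\Longrightarrow\quad \Pr[\ell_\tau(\hat P)>\ell_{\tau'}(\hat P)]\to1. \tag{1}$$

It suffices to compare topologies at $P$. Proofs of the following results are in the Appendix.

### Four Taxa and Two States

Write the species tree as (((1,2),3),4) or ((1,2),(3,4)). Its unrooted topology is 12|34 in both cases. Code the state of taxon $i$ as $X_i=\pm1$, and put

$$a=E[X_1X_2],\qquad a'=E[X_3X_4],\qquad q=E[X_1X_2X_3X_4],$$

$$b=E[X_1X_3]=E[X_2X_3],\qquad c=E[X_1X_4]=E[X_2X_4].$$

For the symmetric tree, label the cherries so that $a\ge a'$. A single CFN tree with topology 12|34 has $q=aa'$. The first lemma bounds the departure from this equality.

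**Lemma 1.** *Under Assumptions 1 and 3, the asymmetric and symmetric trees satisfy, respectively,*

$$1>a>b>c=a'>0\qquad\text{and}\qquad 1>a\ge a'>b=c>0. \tag{2}$$

*In both cases,*

$$aa'\le q\le a'. \tag{3}$$

Let $I(u,v)$ be the mutual information of two $\pm1$ variables whose means are $u$ and $v$ and whose product has mean $q$. Under the CFN model, agreement within one cherry is independent of agreement within the other (Cavender and Felsenstein 1987). The mutual information between these two events is therefore a lower bound on the divergence of a topology from the data. The next lemma shows that the correct topology attains its bound and that this bound is the smallest of the three. Closed-form solutions for the symmetric tree with a clock imposed were given by Chor and Snir (2004).

**Lemma 2.** *Let $P$ be a positive distribution whose moments have the form above and satisfy (3) and one of the alternatives in (2). Under the CFN model,*

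$$\ell_{12|34}(P)-\max\{\ell_{13|24}(P),\ell_{14|23}(P)\}\ \ge\ I(b,c)-I(a,a')\ >\ 0.$$

**Theorem 3.** *Under Assumptions 1–3, concatenated ML is a consistent estimator of the unrooted topology of every four-taxon species tree.*

### Four Taxa and Reversible Models

With more states, we compare the topologies near a star tree. Continuity alone is not enough, because the internal branch may be far shorter than $\theta$. The proof uses the exchangeability of lineages to cancel the part of the mixture that carries no information about the topology.

**Theorem 4.** *Fix $R$, $\mathcal R$, and $0<\rho_{\min}<\rho_{\max}<\infty$. There is a $\theta_0>0$ such that, under Assumptions 1, 2, and 4 with $\theta<\theta_0$, concatenated ML is consistent for the unrooted topology of every four-taxon species tree whose divergence times lie in $[\rho_{\min},\rho_{\max}]$.*

The internal branches may be arbitrarily short in coalescent units. Theorem 4 thus allows arbitrarily severe gene tree discordance.

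**Corollary 5.** *Outgroup-rooted SMRT is a consistent estimator of the rooted ingroup species tree, for any number of species, in each of the following cases:*

*(a) Assumptions 1–3 hold.*

*(b) Assumptions 1, 2, and 4 hold, all divergence times lie in $[\rho_{\min},\rho_{\max}]$, and $\theta<\theta_0$.*

### Five Taxa

Consider the species tree ((((A,B),C),D),O), in which D diverges at time $\rho$, O diverges at time $2\rho$, and A and B diverge at time $\rho-f$.

**Theorem 6.** *Suppose that Assumptions 1, 2, and 4 hold, with any $R$ and $\mathcal R$. For every sufficiently small $\rho>0$, there is a $\theta_1>0$ with the following property. For each $\theta<\theta_1$ and all sufficiently small $f>0$, with probability tending to 1, every ML topology for the five-taxon concatenated alignment divides A, B, C, and D into two cherries and is therefore incorrect.*

Taking also $f<\rho/2$ and $\theta<\theta_0$, with $\theta_0$ chosen for the interval $[\rho/2,2\rho]$, gives species trees on which all five quartets are estimated consistently while the five-taxon analysis is misleading.

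## Discussion

### Overview of Results and Implications

For clocklike two-state data, the outgroup version of SMRT has the guarantee previously proved for the clock version, and it tolerates unequal population sizes, unequal state frequencies, and unmodeled rate variation. The outgroup may be at any finite distance. Theorem 6 shows that the same guarantee cannot hold for blocks of four ingroup taxa and an outgroup.

These results agree with the four-taxon simulations of Kubatko and Degnan (2007) and DeGiorgio and Degnan (2010). The characteristic error in those simulations was to return ((AB)(CD)) in place of (((AB)C)D), and these two trees have the same unrooted topology.

### Taxon Sampling

Theorem 6 identifies a mechanism by which a fifth taxon causes error. When the ingroup is nearly a polytomy, the coalescent gives all ten nontrivial splits nearly the same expected length. A fitted tree can contain two of them, and it must explain the other eight by homoplasy. Parallel substitutions are more probable when one of the two branches is the long outgroup branch. ML therefore uses both internal edges for ingroup pairs.

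Mendes and Hahn (2018) proposed unequal costs of discordant substitutions as the explanation for their simulation results. Our proof computes these costs in a limiting case. It also shows that ML fails on fewer taxa than infinite-sites parsimony does (Rickert et al. 2025).

### Limitations

For likelihood on more than two states, we have proved four-taxon consistency only for small constant $\theta$ and a common rate across sites, and we have not computed $\theta_0$. Whether JC likelihood is consistent on all clocklike four-taxon species trees remains open. All our results require the data to be clocklike, although the analysis does not impose a clock. They therefore do not justify the GTR+Γ+I analysis of the nonclocklike yeast data.

## Appendix

Throughout, $T_{ij}$ is the coalescence time of lineages $i$ and $j$, and $\rho_{ij}$ is the divergence time of their species.

### Proof of Lemma 1

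A stationary two-state chain can be generated by redrawing the state from its stationary distribution $(\pi_+,\pi_-)$ at the points of a Poisson process of rate $\nu$. We include the site's rate factor in $\nu$, so $\nu$ is random and independent of the gene tree. Write $i\sim j$ if no redraw occurs on the path between $i$ and $j$, and let $\Pi$ be the resulting partition of the taxa. Given $\Pi$, its blocks receive independent stationary states. With $h=2\pi_+\pi_-\le1/2$,

$$E[X_iX_j]=1-2h\Pr(i\not\sim j)=1-2h+2h\,E[\exp(-2\nu T_{ij})].$$

Whatever the other lineages do, $T_{ij}$ has a deterministic hazard $\gamma_{ij}(t)$. This equals $2/\theta$ when the ancestors of $i$ and $j$ occupy the same population at time $t$, and is zero otherwise. Pairs with the same most recent common ancestor in the species tree have the same hazard. Moving that ancestor to a descendant node raises the hazard on an interval and leaves it unchanged elsewhere. Because $\Pr(\nu>0)>0$, this proves (2).

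*Lower bound in (3).* Let $G_{ij}(t)=\Pr(T_{ij}>t)$. While neither 1,2 nor 3,4 has coalesced, the rate at which at least one of these pairs coalesces is at most $\gamma_{12}+\gamma_{34}$. It equals this sum unless both pairs are carried by the same two lineages. Hence,

$$\Pr(T_{12}>s,\ T_{34}>s)\ge G_{12}(s)G_{34}(s).$$

Given any history up to time $s$ with $T_{34}>s$, the probability that $T_{34}>t\ge s$ is $G_{34}(t)/G_{34}(s)$. The same holds with the pairs exchanged. Thus, for all $s$ and $t$,

$$\Pr(T_{12}>s,\ T_{34}>t)\ge G_{12}(s)G_{34}(t).$$

This is positive quadrant dependence (Lehmann 1966). Writing $\exp(-2\nu T)=1-\int_0^\infty2\nu\exp(-2\nu s)\mathbf 1_{\{T>s\}}\,ds$ shows that, for fixed $\nu$, the variables $\exp(-2\nu T_{12})$ and $\exp(-2\nu T_{34})$ have nonnegative covariance. The union of the two paths has length at most $2T_{12}+2T_{34}$, so

$$\Pr(1\sim2,\ 3\sim4\mid\nu)\ge\Pr(1\sim2\mid\nu)\Pr(3\sim4\mid\nu).$$

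Both factors decrease in $\nu$, so Chebyshev's association inequality allows us to remove the conditioning. The complementary events are then also nonnegatively correlated.

Let $\Delta=\{X_1\ne X_2\}$ and $\Delta'=\{X_3\ne X_4\}$. Given a partition with $1\not\sim2$ and $3\not\sim4$, the probability of $\Delta\cap\Delta'$ is $h^2$, $h/2$, or $h$, according as the partition has four, three, or two blocks. Each value is at least $h^2$. Therefore,

$$\Pr(\Delta\cap\Delta')\ge h^2\Pr(1\not\sim2)\Pr(3\not\sim4)=\Pr(\Delta)\Pr(\Delta').$$

Since $q-aa'=4[\Pr(\Delta\cap\Delta')-\Pr(\Delta)\Pr(\Delta')]$, the lower bound follows.

*Upper bound in (3).* We have $a'-q=2E[\mathbf 1_\Delta X_3X_4]$. Only partitions with $1\not\sim2$ contribute. Given such a partition, the expectation of $\mathbf 1_\Delta X_3X_4$ is:

- $h$ if $3\sim4$;
- $-h$ if $\Pi$ is 13|24 or 14|23;
- $h(\pi_+-\pi_-)^2$ if all blocks are singletons;
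- $0$ otherwise, because $E[\mathbf 1_\Delta X_1]=E[\mathbf 1_\Delta X_2]=0$ for independent draws.

By the symmetry of taxa 1 and 2, it suffices to show that

$$\Pr(\Pi=134|2)\ge\Pr(\Pi=13|24). \tag{4}$$

Fix $\nu$, trace the lineages backward, and condition on the first event, which is a merger or a redraw. For $\Pi=13|24$, this event must be the merger of 1 and 3 or the merger of 2 and 4.

If 1 and 3 merge first, their common lineage is in the same population as lineage 2. These two lineages are exchangeable from then on. The outcomes 13|24 and 134|2 therefore have the same conditional probability.

If 2 and 4 merge first, all four lineages are in the root population. A first merger of 3 and 4 at the same time has the same density. After either merger, three exchangeable lineages remain. The probability of 13|24 after the former thus equals the probability of 134|2 after the latter.

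We have matched the two contributions to 13|24 with disjoint contributions to 134|2, which proves (4). ∎

### Proof of Lemma 2

CFN distributions are invariant under changing the signs of all four states. We may therefore replace $P$ by its average with its sign-changed version. This alters neither the likelihoods nor the even moments.

A CFN tree with topology 12|34 has pendant parameters $\lambda_1,\dots,\lambda_4\in(0,1]$ and internal parameter $\lambda\in(0,1]$. Each pairwise moment is the product of the parameters on the corresponding path, and the fourfold moment is $\lambda_1\lambda_2\lambda_3\lambda_4$. Hence, $Y=X_1X_2$ and $Y'=X_3X_4$ are independent under every such distribution $Q$.

Divergence cannot increase on passing to the distribution of $(Y,Y')$. The divergence of a joint distribution from a product distribution is at least its mutual information. Thus, $\mathrm{KL}(P\|Q)\ge I(a,a')$ on 12|34. In the same way, $\mathrm{KL}(P\|Q)\ge I(b,c)$ on each of the other two topologies.

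*The bound for 12|34 is attained.* Take $\lambda_1=\lambda_2=\sqrt a$ and require $\lambda_3\lambda_4=a'$. Then $Y$ and $Y'$ have the same marginal distributions under $Q$ as under $P$.

A pattern is determined by $(X_1,Y,Y',Z)$, where $Z=X_1X_3$. Under both distributions, $X_1$ is uniform and independent of $(Y,Y',Z)$. By the chain rule for divergence, it remains to match the conditional mean of $Z$ given $(Y,Y')$. For any distribution,

$$4E[Z\,\mathbf 1_{\{Y=y,\,Y'=y'\}}]=E[X_1X_3]+yE[X_2X_3]+y'E[X_1X_4]+yy'E[X_2X_4].$$

For $y=-1$, this vanishes under both $P$ and $Q$. Put $\kappa=(a'+q)/(1+a)$. Then $P(Y=1,Y'=\pm1)=(1+a)(1\pm\kappa)/4$, so $\kappa<1$. Matching the two conditional means with $y=1$ requires

$$\lambda\sqrt a\,(\lambda_3+\lambda_4)=U:=\frac{(b+c)(1+a')}{1+\kappa},\qquad \lambda\sqrt a\,(\lambda_3-\lambda_4)=V:=\frac{(b-c)(1-a')}{1-\kappa}.$$

The lower bound in (3) gives $\kappa\ge a'$, so $U\le b+c$ and $V\ge b-c\ge0$.

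We also have $b\kappa\le c$. For the symmetric tree, this follows from $b=c$. For the asymmetric tree, the upper bound in (3) gives $b\kappa\le2bc/(1+a)<c$. The inequality $b\kappa\le c$ is equivalent to $(b-c)/(1-\kappa)\le(b+c)/(1+\kappa)$, and hence to

$$V/U\le(1-a')/(1+a').$$

The matching equations are therefore solved by

$$\lambda_3^2=a'\,\frac{U+V}{U-V}\le1,\qquad \lambda_4=\frac{a'}{\lambda_3}\le\lambda_3,\qquad \lambda^2=\frac{U^2-V^2}{4aa'}\le\frac{bc}{aa'}<1.$$

All these parameters are admissible, so the minimum divergence on 12|34 is $I(a,a')$.

*Comparison of the bounds.* The table defining $I(u,v)$ has entries $(1+yu+y'v+yy'q)/4$. Differentiating at fixed $q$ gives

$$\frac{\partial I}{\partial u}=\frac14\log\frac{1-\left(\frac{v+q}{1+u}\right)^2}{1-\left(\frac{v-q}{1-u}\right)^2}.$$

For positive $u$, $v$, and $q$, this is negative exactly when $(v+q)(1-u)>|v-q|(1+u)$, that is, when $uv<q<v/u$. By symmetry, $\partial I/\partial v<0$ when $uv<q<u/v$.

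Move $(u,v)$ along the straight segment from $(b,c)$ to $(a,a')$. The table is positive at both ends and hence along the segment. By (2), $u$ strictly increases and $v$ does not decrease. The linear inequalities $u\ge v$ and $av\ge a'u$ hold at both ends and therefore throughout. At interior points, (3) now gives

$$uv<aa'\le q\le a'<a'/a\le v/u\le u/v.$$

Both partial derivatives are negative, so $I(a,a')<I(b,c)$. ∎

### Proof of Theorem 3

Lemma 1 verifies the hypotheses of Lemma 2, and (1) completes the proof. ∎

### The Model Near a Star Tree

Suppose that Assumption 4 holds and that there are four or five taxa. Let $S$ be the pattern distribution of a star tree with matrix $R$, stationary distribution $\pi$, and pendant lengths $t_i>0$. Let $\eta$ denote the rate matrix and pendant lengths together, and let $N$ be the span of the derivatives of the star distribution with respect to $\eta$ at $S$. For a nontrivial split $s$, let $v_s$ be the derivative at $S$ with respect to the length of an internal edge inducing $s$. We use the inner product

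$$\langle g,g'\rangle=\sum_x g(x)g'(x)/S(x)$$

and its norm $|g|$.

Put $M_i=\exp(t_iR)$ and $M(y,x)=\prod_iM_i(y_i,x_i)$. For a row vector $g$, write $g^\circ=gM^{-1}$. Let $B_s$ be the set of patterns that are constant on each side of $s$, with different states on the two sides.

**Lemma 7.** *(a) Near any model distribution with positive leaf-to-leaf path lengths, the rate matrix and path lengths of a model distribution $Q$ are given by a smooth function of $Q$ that does not depend on its topology. In particular, if $Q$ is close to $S$, its parameters differ from those of $S$ by $O(|Q-S|)$, and the derivative with respect to $\eta$ at $S$ is injective.*

*(b) If $g\in N$, then $g^\circ$ vanishes on every $B_s$. The vector $v_s^\circ$ is supported on $B_s$ and the constant patterns. On the pattern in $B_s$ with states $z$ and $z'$, its value is $\pi_zR(z,z')>0$. Consequently, the $v_s$ are linearly independent modulo $N$.*

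*Proof.* (a) Suppose that $Q$ has matrix $R'$ and path lengths $d_{ij}$. Its one-leaf marginal is the stationary distribution of $R'$, and the conditional distribution of leaf $j$ given leaf $i$ is $\exp(d_{ij}R')$. Since $R'$ has real eigenvalues, the principal matrix logarithm returns $d_{ij}R'$. This logarithm is smooth near matrices with positive eigenvalues. The normalization of the mean rate then determines $d_{ij}$ and $R'$. On a given topology, branch lengths are linear functions of the $d_{ij}$. We thus have a smooth left inverse of the parametrization.

(b) Differentiating a star distribution with respect to $\eta$ gives terms in which either $\pi$ or one pendant matrix is differentiated. After multiplication by $M^{-1}$, each term is supported on patterns in which all but at most one of the leaves agree. No such pattern lies in any $B_s$. For an internal edge of length $e$, the states at its ends have joint distribution $\pi_z\exp(eR)(z,z')$, whose derivative at zero is $\pi_zR(z,z')$. Finally, the sets $B_s$ are disjoint. ∎

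### Proof of Theorem 4

Suppose that there is a sequence of counterexamples with $\theta\to0$. Passing to a subsequence, assume that they have the same shape and that their divergence times converge. All limits below refer to this sequence.

Label the tree as (((1,2),3),4) or ((1,2),(3,4)). The two incorrect topologies tie, by the symmetry of 1 and 2. It is therefore enough to show that eventually $\ell_{12|34}(P)>\ell_{13|24}(P)$. The internal edge of the unrooted species tree has length

$$f=\rho_{13}+\rho_{24}-\rho_{12}-\rho_{34}>0.$$

If $f$ has a positive limit, then $P$ converges to the distribution $Q^*$ of a single tree on 12|34 with a positive internal edge. Its path lengths satisfy $d_{13}+d_{24}>d_{12}+d_{34}$, whereas every tree on 13|24 satisfies $d_{13}+d_{24}\le d_{12}+d_{34}$. By Lemma 7(a), $Q^*$ is not a limit of distributions on 13|24. Thus, $\ell_{12|34}(Q^*)>\ell_{13|24}(Q^*)$, and continuity gives the required inequality. We may now assume that $f\to0$.

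*Step 1: expansion of the data.* Let $S'$ be the star distribution with matrix $R$ and path lengths $2\max(\rho_{ij},\rho_{13})$. It converges to a star distribution $S$ with positive pendant lengths. Both are invariant under permutations of 1, 2, and 3. Abbreviate the three splits as 12, 13, and 14. Put

$$W=\max_{i,j}\,\bigl(T_{ij}-\max(\rho_{ij},\rho_{13})\bigr)_+.$$

Given the history up to time $\rho_{13}$, each term in this maximum is zero or exponential with mean $\theta/2$. The conditional expectation of $W^2$ is therefore $O(\theta^2)$.

The edge lengths of an unrooted gene tree $G$ are Lipschitz functions of its path lengths $2T_{ij}$. They differ from those of $S'$ by $O(f+W)$. Pattern probabilities have bounded second derivatives with respect to nonnegative edge lengths, so the pattern distribution on $G$ is

$$P_G=S'+\sum_i\delta_i\,u_i'+\sum_se_s\,v_s'+O\bigl((f+W)^2\bigr). \tag{5}$$

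Here, $\delta_i$ is the change in the $i$th pendant length, and $e_s$ is the length of split $s$ in $G$ (zero if absent). The vectors $u_i'$ and $v_s'$ are the corresponding derivatives at $S'$. They converge to elements of $N$ and to $v_s$, respectively.

Let $\alpha=E[e_{13}]=E[e_{14}]$. Since

$$e_{12}-e_{13}=T_{13}+T_{24}-T_{12}-T_{34}\qquad\text{and}\qquad E[T_{ij}]=\rho_{ij}+\theta/2,$$

we have $E[e_{12}]=\alpha+f$. The internal edge of $G$ is at least as long as the time between its first two mergers. During this time the merger rate is at most $6/\theta$, so

$$3\alpha+f\ge\theta/6. \tag{6}$$

Taking expectations in (5) gives $|P-S'|=O(f+\theta)$ and

$$P-S'\in\alpha\sum_sv_s+fv_{12}+N+o(f+\theta). \tag{7}$$

We need a sharper estimate for the asymmetric part of $P$. Let a tilde denote exchange of taxa 2 and 3, and let $F$ be the event that a merger occurs before time $\rho_{13}$. Outside $F$, lineages 1, 2, and 3 are exchangeable, so

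$$P-\tilde P=E[(P_G-\tilde P_G)\mathbf 1_F],\qquad E[(e_{12}-e_{13})\mathbf 1_F]=f.$$

Moreover, $\Pr(F)=1-\exp(-2f/\theta)$, which implies $\Pr(F)(f+\theta)\le3f$. On $F$, the linear terms of (5) therefore contribute $O(f)$ in expectation, and the remainder contributes $O(f(f+\theta))$. Hence, $|P-\tilde P|=O(f)$ and

$$P-\tilde P\in f(v_{12}-v_{13})+N+o(f). \tag{8}$$

*Step 2: the profile likelihood.* Let $Q(e,\eta)$ be the model distribution on 12|34 with internal length $e$. Its formula remains smooth and defines a positive distribution for slightly negative $e$.

At $S$, the Hessian in $\eta$ of $\sum_xS(x)\log Q(0,\eta)(x)$ is minus the Gram matrix of the derivatives of $Q$. It is negative definite by Lemma 7(a). The implicit function theorem gives, for $(e,P)$ near $(0,S)$, a unique maximizer $\eta(e,P)$ in a fixed small neighborhood of the parameters of $S$. This maximizer is smooth in $(e,P)$. Denote the maximum by $\Lambda(e,P)$.

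Let $w_s$ be the component of $v_s$ orthogonal to $N$. Differentiating the likelihood equations with respect to $e$ shows that the derivative of $Q(e,\eta(e,S))$ at zero is orthogonal to $N$. It also lies in $v_{12}+N$, and so equals $w_{12}$. The derivative of $\Lambda$ with respect to $P$ in direction $g$ is $\sum_xg(x)\log Q(e,\eta(e,P))(x)$. Consequently,

$$\partial_eD_P\Lambda(0,S)[g]=\langle w_{12},g\rangle. \tag{9}$$

Permutations of 1, 2, and 3 preserve $N$ and the inner product, and they permute the $w_s$. By Lemma 7(b), the $w_s$ are linearly independent. Thus,

$$\langle w_{12},w_{12}-w_{13}\rangle=\tfrac12|w_{12}-w_{13}|^2>0,\qquad \Bigl\langle w_{12},\sum_sw_s\Bigr\rangle=\tfrac13\Bigl|\sum_sw_s\Bigr|^2>0. \tag{10}$$

*Step 3: comparison of topologies.* Both $P$ and $\tilde P$ converge to $S$. Any model distribution that fits either of them at least as well as $S$ does must also converge to $S$, by Pinsker's inequality. Its parameters converge by Lemma 7(a). The local profile therefore describes the global maxima. In particular,

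$$\ell_{13|24}(P)=\ell_{12|34}(\tilde P)=\Lambda(e^*,\tilde P)$$

for some $e^*\ge0$ with $e^*\to0$. Also, $\Lambda(0,P)=\Lambda(0,\tilde P)$, since both equal the best likelihood of a star tree.

Suppose that $e^*>0$. Integrate the mixed derivative of $\Lambda$ over $[0,e^*]$ and over the segment from $\tilde P$ to $P$. Equations (8)–(10) give

$$\Lambda(e^*,P)-\Lambda(e^*,\tilde P)=e^*f\left(\tfrac12|w_{12}-w_{13}|^2+o(1)\right),$$

which is eventually positive.

Suppose instead that $e^*=0$. The distribution $S'$ is its own best fit among all probability distributions, so $\partial_e\Lambda(0,S')=0$. Equations (7), (9), and (10) give

$$\partial_e\Lambda(0,P)=\frac\alpha3\Bigl|\sum_sw_s\Bigr|^2+f|w_{12}|^2+o(f+\theta).$$

By (6), this is eventually positive. A small positive internal edge on 12|34 then improves on the best star tree.

In either case, $\ell_{12|34}(P)>\ell_{13|24}(P)$ eventually. By (1), this contradicts the choice of the sequence. ∎

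### Proof of Corollary 5

The multispecies coalescent restricted to four taxa is the multispecies coalescent on their induced species tree. Theorem 3 or Theorem 4 therefore applies to each ingroup triple together with O. By a union bound, all $\binom n3$ rooted triples are correct with probability tending to 1. A rooted binary tree is the only tree on its taxa that displays all its triples (Steel 1992), so the supertree algorithm returns the species tree. ∎

### Proof of Theorem 6

Following Roch and Steel (2015), we establish a strict preference at a polytomy and then perturb the species tree. First set $f=0$. Let $S$ be the star distribution with pendant lengths $\rho$ for A, B, C, and D and $3\rho$ for O.

*Step 1: small $\theta$, with $\rho$ fixed.* In a Kingman coalescent with pair rate $2/\theta$, the expected total length of branches subtending exactly $i$ leaves is $\theta/i$, for $i$ less than the sample size (Fu 1995). Each of the six ingroup pairs therefore has expected length $(\theta/2)/6$, and each of the four ingroup triples has expected length $(\theta/3)/4$.

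The ingroup lineages fail to coalesce by time $2\rho$ with probability exponentially small in $1/\theta$. Up to a negligible error, all ten nontrivial splits of the five taxa thus have expected length $\theta/12$. Expanding as in (5) gives

$$P=S+g+\frac\theta{12}\sum_sv_s+O(\theta^2),$$

where $g\in N$ is the $O(\theta)$ contribution of the pendant edges.

For a binary topology $\tau$, define

$$z_\tau=\sum_{s\notin\tau}v_s,\qquad V_\tau=N+\operatorname{span}\{v_s:s\in\tau\},$$

and let $K_\tau$ be the infimum of $\mathrm{KL}(P\|Q)$ on $\tau$. When $P$ and $Q$ are within $O(\theta)$ of $S$, we have $\mathrm{KL}(P\|Q)=\frac12|P-Q|^2+O(\theta^3)$. It follows that

$$\frac{\theta^2}{288}\operatorname{dist}(z_\tau,V_\tau)^2-O(\theta^3)\ \le\ K_\tau\ \le\ \frac{\theta^2}{288}|z_\tau|^2+O(\theta^3). \tag{11}$$

For the upper bound, choose $R$, the mean pendant lengths, and internal lengths $\theta/12$. For the lower bound, any $Q$ that fits at least this well is within $O(\theta)$ of $S$, by Pinsker's inequality. Lemma 7(a) then gives $Q-S\in V_\tau+O(\theta^2)$.

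*Step 2: the coefficients for small $\rho$.* Let $k(x)$ be five minus the largest number of leaves sharing a state in $x$, and let $H(x,y)$ be Hamming distance. Then $|k(x)-k(y)|\le H(x,y)$. Because all rates are positive, $S(x)$ has exact order $\rho^{k(x)}$. Also,

$$M^{\pm1}(y,x)=\mathbf 1_{\{x=y\}}+O\bigl(\rho^{\max(1,H(x,y))}\bigr). \tag{12}$$

Let $s$ separate the pair $\{i,j\}$ from the other three leaves. If $y\in B_s$ gives this pair state $z'$ and the others state $z$, then

$$S(y)=\pi_zR(z,z')^2t_it_j\,(1+O(\rho)).$$

Let $\bar v_s$ equal $v_s^\circ$ on $B_s$ and zero elsewhere. These vectors have disjoint supports, and Lemma 7(b) gives

$$|\bar v_s|^2=\sum_{z\ne z'}\frac{\pi_z}{t_it_j}(1+O(\rho))=\frac{r-1}{t_it_j}(1+O(\rho)). \tag{13}$$

Put $J_\tau=\sum_{s\notin\tau}|\bar v_s|^2$, which has order $\rho^{-2}$.

For a pattern $y$ with $k(y)\le2$, consider the error term of $M(y,\cdot)$ in (12). Its squared norm is a sum of terms of order at most $\rho^{2\max(1,H)-2-H}$, and so is $O(\rho^{-1})$. The indicator of a constant pattern has norm $O(1)$. Since $v_s=v_s^\circ M$, it follows that $|v_s-\bar v_s|=O(\rho^{-1/2})$. Hence,

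$$|z_\tau|^2=J_\tau+O(\rho^{-3/2}). \tag{14}$$

To bound the distance from below, consider the linear functional

$$\phi(g)=\sum_{s\notin\tau}\sum_{y\in B_s}\frac{v_s^\circ(y)}{S(y)}\,g^\circ(y).$$

By Lemma 7(b), $\phi$ vanishes on $V_\tau$ and $\phi(z_\tau)=J_\tau$. A functional $g\mapsto\sum_x\psi(x)g(x)$ has squared norm $\sum_xS(x)\psi(x)^2$. Replacing $g^\circ$ by $g$ in the definition of $\phi$ gives a functional of norm $\sqrt{J_\tau}$.

The coefficients $v_s^\circ(y)/S(y)$ are $O(\rho^{-2})$, and $k(x)\ge2-H(x,y)$ for $y\in B_s$. By (12), the squared norm of the difference between the two functionals is bounded by a sum of terms of order at most $\rho^{(2-H)-4+2\max(1,H)}$. It is therefore $O(\rho^{-1})$. Thus, $\|\phi\|\le\sqrt{J_\tau}+O(\rho^{-1/2})$, and

$$\operatorname{dist}(z_\tau,V_\tau)^2\ge J_\tau^2/\|\phi\|^2\ge J_\tau-O(\rho^{-3/2}). \tag{15}$$

*Step 3: comparison.* By (13), to leading order and in units of $(r-1)/\rho^2$, each of the six ingroup pairs has weight 1 and each of the four pairs containing O has weight $1/3$. The total weight is $22/3$.

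A binary five-taxon tree contains exactly two of these splits, corresponding to its two cherries. For the three topologies with two ingroup cherries, $J_\tau$ has leading coefficient

$$22/3-2=16/3.$$

For the other twelve, which include the unrooted form of ((((A,B),C),D),O), it has leading coefficient

$$22/3-4/3=6.$$

Fix $\rho$ small enough that this difference dominates the errors in (13)–(15). By (11), for all sufficiently small $\theta$, each of the first three topologies has strictly greater likelihood than each of the other twelve.

For each such $\theta$, the distribution $P$ is continuous in the divergence times, and each $\ell_\tau$ is continuous at $P$. The strict inequalities therefore persist for all sufficiently small $f>0$. Applying (1) completes the proof. ∎

## References

Allman ES, Degnan JH, Rhodes JA. 2011. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J Math Biol.* 62:833–862.

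Allman ES, Long C, Rhodes JA. 2019. Species tree inference from genomic sequences using the log-det distance. *SIAM J Appl Algebra Geom.* 3:107–127.

Cavender JA, Felsenstein J. 1987. Invariants of phylogenies in a simple case with discrete states. *J Classif.* 4:57–71.

Chang JT. 1996. Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters. *Math Biosci.* 134:189–215.

Chor B, Snir S. 2004. Molecular clock fork phylogenies: closed form analytic maximum likelihood solutions. *Syst Biol.* 53:963–967.

DeGiorgio M, Degnan JH. 2010. Fast and consistent estimation of species trees using supermatrix rooted triples. *Mol Biol Evol.* 27:552–569.

Fu YX. 1995. Statistical properties of segregating sites. *Theor Popul Biol.* 48:172–197.

Kubatko LS, Degnan JH. 2007. Inconsistency of phylogenetic estimates from concatenated data under coalescence. *Syst Biol.* 56:17–24.

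Lehmann EL. 1966. Some concepts of dependence. *Ann Math Stat.* 37:1137–1153.

Liu L, Edwards SV. 2009. Phylogenetic analysis in the anomaly zone. *Syst Biol.* 58:452–460.

Matsen FA, Steel M. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. *Syst Biol.* 56:767–775.

Mendes FK, Hahn MW. 2018. Why concatenation fails near the anomaly zone. *Syst Biol.* 67:158–169.

Page RDM. 2002. Modified mincut supertrees. *Lect Notes Comput Sci.* 2452:537–552.

Rickert DA, Fan WT, Hahn MW. 2025. Inconsistency of parsimony under the multispecies coalescent. arXiv:2407.02634.

Roch S, Nute M, Warnow T. 2019. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Syst Biol.* 68:281–297.

Roch S, Steel M. 2015. Likelihood-based tree reconstruction on a concatenation of aligned sequence data sets can be statistically inconsistent. *Theor Popul Biol.* 100:56–62.

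Steel M. 1992. The complexity of reconstructing trees from qualitative characters and subtrees. *J Classif.* 9:91–116.

Štefankovič D, Vigoda E. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. *J Comput Biol.* 14:156–189.

Wascher M, Kubatko L. 2021. Consistency of SVDQuartets and maximum likelihood for coalescent-based species tree estimation. *Syst Biol.* 70:33–48.

Zhu T, Yang Z. 2021. Complexity of the simplest species tree problem. *Mol Biol Evol.* 38:3993–4009.
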